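# A short proof of the total variation bounds for bi-Lipschitz normalizing flows

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow is *bi-Lipschitz* when it distorts distances by at most a fixed factor in each direction. Verine, Negrevergne, Chevaleyre and Rossi showed that such a flow cannot fit a target that puts too much, or too little, mass on a ball. Their proof takes two Gaussian facts as given: a ball is heaviest when it is centered, and its measure is then given by the chi-square law. We prove both of their main theorems, with the same constants, without calling on either fact. Once the Gaussian measure is written as an average of volumes, the key inequality is that an intersection is no larger than either of the two sets.

## 1. Introduction

A map $F$ is $L$-Lipschitz if
$$\|F(x)-F(y)\|\le L\|x-y\|\qquad\text{for all }x,y.$$
Bounds of this kind on a normalizing flow and on its inverse keep the model numerically stable (Behrmann et al., 2021).

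They also restrict what the model can learn. Tanielian et al. (2020) studied this for targets with disconnected support, and Cornish et al. (2020) for targets whose support differs topologically from the latent one. Verine et al. (2022) dropped all assumptions on the support. They bounded the total variation (TV) error from below using only the mass that the target gives to a ball. Such obstructions concern fixed constants: when the constants may grow, bi-Lipschitz flows approximate every density (Iske and Schönlieb, 2026).

This paper simplifies the proof of the two theorems that Verine et al. single out as their contribution, the incomplete gamma bounds of their Section 3.2. These are Theorems 1 and 2 below. We write both the mass that the flow gives to a ball and the claimed bound as integrals against $e^{-t}\,dt$, and compare the integrands. The only tools are Tonelli's theorem and one integration by parts. The theorems are theirs and the slicing technique is classical. Our contribution is the short, complete derivation.

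**Outline of the paper.** Section 2 fixes the setting. Section 3 contains the whole proof and compares it with earlier work. Section 4 discusses some by-products, whose proofs are in Appendix A, and Section 5 concludes.

## 2. Background

### 2.1 Normalizing flows

Let $Q$ be the standard Gaussian distribution on $\mathbb R^d$, $d\ge1$. Its density is proportional to $e^{-\|z\|^2/2}$, where $\|\cdot\|$ is the Euclidean norm. Let $\mathcal X,\mathcal Z\subset\mathbb R^d$ be Borel sets with $Q(\mathcal Z)=1$, so that the complement of $\mathcal Z$ has zero volume. Usually $\mathcal X=\mathcal Z=\mathbb R^d$.

A *normalizing flow* is a bijection $F:\mathcal X\to\mathcal Z$ that is Borel measurable in both directions. Its model distribution is
$$\widehat P(A)=Q(F(A)).$$

### 2.2 Bi-Lipschitz normalizing flows

The flow is *$(L_1,L_2)$-bi-Lipschitz* if $F$ is $L_1$-Lipschitz and $F^{-1}$ is $L_2$-Lipschitz. Each theorem uses only one of the two conditions, and neither uses differentiability.

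### 2.3 Assessing the expressivity

The target $P^*$ is any probability distribution on $\mathcal X$. The error of the flow is
$$\mathcal D_{\rm TV}(P^*,\widehat P)=\sup_{A\text{ Borel}}|P^*(A)-\widehat P(A)|.$$
The events we test are the balls $B_{R,x_0}=\{x\in\mathcal X:\|x-x_0\|\le R\}$, with $R>0$ and $x_0\in\mathcal X$. The bounds involve
$$\gamma(k,u)=\int_0^u t^{k-1}e^{-t}\,dt,\qquad \Gamma(k)=\gamma(k,\infty).$$

## 3. Lower bounds on the TV distance

A Lipschitz bound on $F$ controls the size of the image of a ball, but not its position. We therefore work with volume, for which position does not matter.

### 3.1 The Gaussian measure of an arbitrary subset

Put $k=d/2$ and $K_t=\{z\in\mathbb R^d:\|z\|^2/2\le t\}$. Let $v$ be Lebesgue measure, scaled so that $v(K_1)=1$. Any ball of radius $r$ in $\mathbb R^d$ then has volume $(r^2/2)^k$. In particular, $v(K_t)=t^k$.

Integrate the equality $e^{-\|z\|^2/2}=\int_0^\infty \mathbf 1_{K_t}(z)\,e^{-t}\,dt$ over a Borel set $E$. By Tonelli's theorem,
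$$Q(E)=\frac1{\Gamma(k+1)}\int_0^\infty v(E\cap K_t)\,e^{-t}\,dt,\tag{1}$$
where the constant is found by taking $E=\mathbb R^d$.

The function $t\mapsto\min(u,t)^k$ vanishes at $0$, has derivative $kt^{k-1}$ on $(0,u)$, and is constant afterwards. Integration by parts and $\Gamma(k+1)=k\Gamma(k)$ thus give
$$\frac{\gamma(k,u)}{\Gamma(k)}=\frac1{\Gamma(k+1)}\int_0^\infty \min(u,t)^k\,e^{-t}\,dt.\tag{2}$$

### 3.2 Bounds from dense and sparse balls

**Theorem 1 (A dense ball obstructs a Lipschitz flow; Verine et al., 2022).** *If $F$ is $L_1$-Lipschitz, then*
$$\mathcal D_{\rm TV}(P^*,\widehat P)\ \ge\ \sup_{R,x_0}\left(P^*(B_{R,x_0})-\frac{\gamma\!\left(\frac d2,\frac{L_1^2R^2}{2}\right)}{\Gamma\!\left(\frac d2\right)}\right).$$

*Proof.* Let $B=B_{R,x_0}$ and $u=L_1^2R^2/2$. The set $F(B)$ lies in the ball of radius $L_1R$ around $F(x_0)$, so $v(F(B))\le u^k$. An intersection is no larger than either set, hence
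$$v(F(B)\cap K_t)\le\min(u,t)^k.$$
By (1) and (2), $\widehat P(B)\le\gamma(k,u)/\Gamma(k)$. Finally, $\mathcal D_{\rm TV}(P^*,\widehat P)\ge P^*(B)-\widehat P(B)$. ∎

A Lipschitz bound on the inverse reverses the comparison.

**Theorem 2 (A sparse ball obstructs a Lipschitz inverse; Verine et al., 2022).** *If $F^{-1}$ is $L_2$-Lipschitz and $x_0=F^{-1}(0)$, then*
$$\mathcal D_{\rm TV}(P^*,\widehat P)\ \ge\ \sup_{R}\left(\frac{\gamma\!\left(\frac d2,\frac{R^2}{2L_2^2}\right)}{\Gamma\!\left(\frac d2\right)}-P^*(B_{R,x_0})\right).$$

*Proof.* Let $B=B_{R,x_0}$ and $u=R^2/(2L_2^2)$. For $z\in K_u\cap\mathcal Z$ we have $\|F^{-1}(z)-x_0\|\le L_2\|z\|\le R$. So $F(B)\supset K_u\cap\mathcal Z$, hence
$$v(F(B)\cap K_t)\ge v(K_u\cap K_t)=\min(u,t)^k.$$
By (1) and (2), $\widehat P(B)\ge\gamma(k,u)/\Gamma(k)$. Finally, $\mathcal D_{\rm TV}(P^*,\widehat P)\ge\widehat P(B)-P^*(B)$. ∎

This completes the proof of the main results. In either theorem, one ball with a positive bracket rules out an exact fit.

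### 3.3 Comparison to related work

**The original proof.** The choice of test events and the two Lipschitz inclusions come from Verine et al. (2022), whose proof is the only earlier one we know. After the inclusion, their proof of Theorem 1 has two further steps. Their proof of Theorem 2 uses the second.

1. *Centering.* The ball around $F(x_0)$ is replaced by the ball of the same radius around $0$, whose Gaussian measure is at least as large. They assert this without proof. It can be supplied by Anderson's inequality (Anderson, 1955), which rests on the Brunn–Minkowski inequality, or more cheaply by the bathtub principle (Lieb and Loss, 2001, Theorem 1.14).
2. *Evaluation.* The measure of the centered ball is taken from the chi-square distribution function, which is usually derived in polar coordinates or by convolving gamma densities.

The first step cannot simply be skipped, because Theorem 1 implies it: take $F(x)=x+a$ and $P^*=\widehat P$. A complete proof along the original lines therefore contains a comparison theorem and a separate $d$-dimensional computation.

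Here one comparison of integrands does the work of both. The trivial bound $\min(u,t)^k$ ignores the center, and its integral is already the stated constant. We do not move a ball or change coordinates. We need neither the area of the sphere nor the Gaussian normalizing constant.

The original argument is short if its two inputs are granted, so the saving is in what must be proved or imported. It is larger for Theorem 1 than for Theorem 2, where only the evaluation step is replaced.

**Origin of the tools.** Identity (1) is the layer cake representation (Lieb and Loss, 2001, Theorem 1.13). It expresses the known fact that a Gaussian is a mixture of uniform distributions on balls. Janson uses essentially its case $E=\mathbb R^d$ to compute the volume of a ball. Slicing by level sets is also how Anderson's proof begins. Bounding an intersection by the smaller volume is the usual step in the Hardy–Littlewood rearrangement inequality. Rearrangement has been applied to flows by Draxler et al. (2024), who bound the Kullback–Leibler error of volume-preserving models.

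**Other lower bounds.** Tanielian et al. (2020), Salmona et al. (2022) and Tam et al. (2026) obtain dimension-free obstructions for multimodal targets from Gaussian isoperimetry. Those are different statements, and our argument does not reprove them.

## 4. Discussion on the other bounds

Write $G(u)=\gamma(k,u)/\Gamma(k)$. Verine et al. give two further bounds, each with its own proof. Both can be derived from Section 3.

The first concerns sets of arbitrary shape, and they obtain it from the Jacobian determinant. Our proof of Theorem 1 uses only the volume of $F(B)$, so it extends to such sets with no loss.

**Corollary 3 (Dense sets of any shape).** *Let $F$ be $L_1$-Lipschitz. Let $A\subset\mathcal X$ be a Borel set whose volume is at most that of a ball of radius $R$ in $\mathbb R^d$. Then*
$$\mathcal D_{\rm TV}(P^*,\widehat P)\ge P^*(A)-G(L_1^2R^2/2).$$
*When the two volumes are equal, the right side is at least $P^*(A)-(L_1/\sqrt{2\pi})^d\operatorname{vol}(A)$.*

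The last expression is their bound. The corollary also extends Theorem 1 to centers outside $\mathcal X$.

Their second bound is linear in $R$, with constant $1/\sqrt\pi$, and is derived using Stirling's formula. The Cauchy–Schwarz inequality gives a better constant for $d\ge2$. For $d=1$ the stated constant needs correcting.

**Corollary 4 (A bound linear in the radius).** *Let $F$ be $L_1$-Lipschitz. Put $c_1=\sqrt{2/\pi}$, and $c_d=1/2$ for $d\ge2$. Then*
$$\mathcal D_{\rm TV}(P^*,\widehat P)\ge\sup_{R,x_0}\big(P^*(B_{R,x_0})-c_dL_1R\big).$$
*For $d=1$, no smaller constant is valid.*

As a remedy, Verine et al. consider mixtures of Gaussians. Suppose that the latent distribution is $\sum_i w_i\,\mathcal N(\mu_i,\sigma_i^2I_d)$. Applying the proof of Theorem 1 to each map $(F-\mu_i)/\sigma_i$ and averaging gives
$$\widehat P(B_{R,x_0})\le\sum_i w_i\,G\!\left(\frac{L_1^2R^2}{2\sigma_i^2}\right).$$
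This upper bound rises when the variances shrink, and it does not depend on the means.

## 5. Conclusion

The dense ball and sparse ball theorems are the two directions of one comparison, between $v(F(B)\cap K_t)$ and $\min(u,t)^k$. Integrating it against $e^{-t}$ gives both bounds with their exact constants, in every dimension and for every target.

## Appendix A. Proofs

Nothing in this appendix is used for Theorems 1 and 2. Note that (1) and (2), with $E=K_u$, give $Q(K_u)=G(u)$.

### A.1 Proof of Corollary 3

We use one standard fact: if $A\subset\mathbb R^d$ and $F:A\to\mathbb R^d$ is $L$-Lipschitz, then $\operatorname{vol}(F(A))\le L^d\operatorname{vol}(A)$. It holds because Lebesgue measure equals $d$-dimensional Hausdorff measure (Federer, 1969, 2.10.35), and $F$ multiplies diameters by at most $L$.

With $u=L_1^2R^2/2$, this gives $v(F(A))\le u^k$. Hence $v(F(A)\cap K_t)\le\min(u,t)^k$, and $\widehat P(A)\le G(u)$ by (1) and (2). This proves the first claim.

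When the two volumes are equal,
$$G(u)=Q(K_u)\le(2\pi)^{-d/2}\operatorname{vol}(K_u)=(L_1/\sqrt{2\pi})^d\operatorname{vol}(A).\qquad∎$$

### A.2 Proof of Corollary 4

Let $r=L_1R$ and $u=r^2/2$. By Theorem 1, it suffices to show that $Q(K_u)\le c_dr$.

For $d\ge2$, the ball $K_u$ lies in $\{z:z_1^2+z_2^2\le2u\}$. By the two-dimensional case of $Q(K_u)=G(u)$, this set has measure $\int_0^ue^{-t}\,dt$. The Cauchy–Schwarz inequality then gives
$$Q(K_u)\le\int_0^ue^{-t}\,dt\le\left(u\int_0^\infty e^{-2t}\,dt\right)^{1/2}=\frac r2.$$

For $d=1$, we have $K_u=[-r,r]$ and the density is at most $1/\sqrt{2\pi}$. So $Q(K_u)\le\sqrt{2/\pi}\,r$.

To see that $c_1$ cannot be lowered, take $F=\mathrm{id}$ on $\mathbb R$, $L_1=1$ and $P^*=Q$. The TV distance is zero, while $P^*([-R,R])/R\to\sqrt{2/\pi}$ as $R\to0$. Any smaller constant, including $1/\sqrt\pi$, would make the lower bound positive. ∎
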